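# A Two-Sided Estimate for the Convergence of a Learnable Optimization Algorithm in MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** (1) Purpose: We give a simpler proof of the theorem of Bian, Chen, Ye and Zhang that their learnable optimization algorithm (LOA) finds Clarke stationary points of a nonsmooth nonconvex reconstruction model. (2) Methods: We treat the smoothing parameter as an extra feature coordinate and derive one two-sided estimate from $\langle p,q\rangle\le\|p\|\|q\|\le\frac12(\|p\|^2+\|q\|^2)$. Its upper side controls the line search. Its lower side is uniform in the smoothing parameter and becomes stationarity in the limit. (3) Results: The full theorem follows, including termination of the line search and the existence of infinitely many smoothing reductions. An appendix extends the conclusion from a subsequence to the whole sequence. (4) Conclusion: The theorem requires no subdifferential calculus and no Lipschitz estimate or formula for the smoothed gradient.

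**Keywords:** Learnable optimization algorithm; Smoothing; Clarke stationarity.

## 1. Introduction

An unrolled reconstruction network can be interpreted through a variational model when its phases follow a convergent algorithm. In compressed sensing MRI with a learned regularizer, the model is usually neither smooth nor convex, and its convergence analysis tends to be much longer than the algorithm itself.

Bian, Chen, Ye and Zhang [1] build a meta-learning network on the model

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\kappa\sum_{j=1}^m\|g_j(x)\|. \tag{1}$$

Here $f$ measures data fidelity, the maps $g_j:\mathbb R^n\to\mathbb R^d$ are learned features, $\kappa>0$ is the task-specific weight, and $\|\cdot\|$ is the Euclidean norm. Complex vectors are identified with real vectors of twice the length. Their algorithm descends on a smoothed objective and reduces the smoothing whenever the gradient is small. Their main theorem [1, Theorem A5] states that the iterates at which these reductions occur have an accumulation point, and that each such point is Clarke stationary for (1).

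This paper proves that theorem from a single lemma. It makes three contributions:

1. **One estimate in place of four lemmas.** The same inequality gives both the progress of the algorithm and the stationarity of its limits.
2. **Stationarity from the definition.** We never compute a subdifferential or separate vanishing from nonvanishing features. This also avoids a faulty step in the original argument.
3. **A stronger conclusion.** Each limit $\hat x$ satisfies $\phi(y)\ge\phi(\hat x)-\frac L2\|y-\hat x\|^2$ for all $y$, with an explicit constant $L$.

Section 2 reviews earlier proofs and the sources of our tools. Section 3 recalls the algorithm and introduces the energy we use. Section 4 contains the entire proof, Section 5 compares it with earlier ones, and Section 6 concludes. Appendix A treats the whole sequence and is not needed for the theorem.

## 2. Related work

### 2.1. Learnable descent algorithms

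The analysis in [1] is modeled on that of the learnable descent algorithm of Chen, Liu, Ye and Zhang [2]. It rests on four lemmas: a formula for the Clarke subdifferential, a Lipschitz bound for the smoothed gradient, convergence at a fixed smoothing level, and monotonicity when the level changes.

Later work keeps this design. Chen, Liu and Zhang [3] impose the limiting behavior of the smoothed gradients as a condition and verify it for their application. Chen, Ding and Ye [4] take the subdifferential formula and the Lipschitz bound from [2], and obtain a better complexity for a modified algorithm.

### 2.2. Smoothing methods and composite models

The reduction rule, and the argument by contradiction that it applies infinitely often, come from smoothing gradient methods; see X. Chen [5]. In that framework, Clarke stationarity follows from a separate property called gradient consistency. Burke and Hoheisel [6] establish this property for smoothings of convex composite functions through epi-convergence. A more direct route extracts limits of the multipliers in the smoothed gradient and identifies them through a subdifferential formula, as Zhao [7] does for minimax problems.

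Our tools are classical. The lower side of Lemma 1 is the weak convexity estimate for composite functions, and its proof follows Drusvyatskiy and Paquette [8, Lemma 4.2]. The upper side uses the majorization of the norm behind Weiszfeld's method [9]. The smoothing is the hyperboloid approximation from location theory [10], and the monotonicity of the shifted objective is the idea of [1, Lemma A4]. Taking limits in a subgradient inequality is standard in convex analysis. Our contribution is to obtain both sides from one comparison function and to show that nothing more is needed.

## 3. Proposed Method

### 3.1. The LOA under study

For $\varepsilon>0$, let

$$R_\varepsilon(x)=\kappa\sum_{j=1}^m\Big(\sqrt{\|g_j(x)\|^2+\varepsilon^2}-\varepsilon\Big),\qquad \phi_\varepsilon=f+R_\varepsilon .$$

The inputs are $x_0\in\mathbb R^n$, constants $a,\sigma,\varepsilon_0>0$ and $\rho,\gamma\in(0,1)$, and step sizes $\alpha_t,\tau_t>0$. We write $\alpha_t$ for the value before any backtracking. Call a point $y$ *acceptable* at iteration $t$ if

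$$\phi_{\varepsilon_t}(y)-\phi_{\varepsilon_t}(x_t)\le-\frac1a\|y-x_t\|^2 .$$

With $\epsilon_{\rm tol}=0$ and $T=\infty$, Algorithm 1 of [1] performs the following steps for $t=0,1,2,\dots$

- **(S1) Learned step** (Lines 3–6). Compute $z_{t+1}=x_t-\alpha_t\nabla f(x_t)$ and $u_{t+1}=z_{t+1}-\tau_t\nabla R_{\varepsilon_t}(z_{t+1})$. If $u_{t+1}$ is acceptable and $\|\nabla\phi_{\varepsilon_t}(x_t)\|\le a\|u_{t+1}-x_t\|$, take $x_{t+1}=u_{t+1}$.
- **(S2) Safeguard** (Lines 7–14). Otherwise take $x_{t+1}=x_t-s\nabla\phi_{\varepsilon_t}(x_t)$, where $s$ is the first of $\alpha_t,\rho\alpha_t,\rho^2\alpha_t,\dots$ that makes this point acceptable.
- **(S3) Reduction** (Line 15). Take $\varepsilon_{t+1}=\gamma\varepsilon_t$ if
$$\|\nabla\phi_{\varepsilon_t}(x_{t+1})\|<\sigma\gamma\varepsilon_t, \tag{2}$$
and $\varepsilon_{t+1}=\varepsilon_t$ otherwise.

### 3.2. Lifted energy

Append $\varepsilon\ge0$ to each feature vector as a last coordinate, and define

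$$E_\varepsilon(x):=f(x)+\kappa\sum_{j=1}^m\big\|(g_j(x),\varepsilon)\big\| .$$

This function is jointly continuous in $(x,\varepsilon)$ and increasing in $\varepsilon$, and $E_0=\phi$. For $\varepsilon>0$ it differs from $\phi_\varepsilon$ by the constant $\kappa m\varepsilon$. We may therefore replace $\phi_{\varepsilon_t}$ by $E_{\varepsilon_t}$ throughout the algorithm.

## 4. Convergence Analysis

The standing assumptions of [1] are the following.

- (a1) $f$ is differentiable, with $L_f$-Lipschitz gradient.
- (a2) Each $g_j$ is differentiable, with $L_g$-Lipschitz Jacobian.
- (a3) $\|\nabla g_j(x)\|\le M$ for all $x$ and $j$.
- (a4) $\phi$ is coercive, with minimum value $\phi^*>-\infty$.

The analysis in [1] also requires $\alpha_t\ge\delta/L_\varepsilon>0$ at each fixed level $\varepsilon$, a hypothesis stated in its Lemma A3. We use only this consequence:

- (a5) For each $\varepsilon>0$, the steps $\alpha_t$ used while $\varepsilon_t=\varepsilon$ are bounded away from zero.

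The function $\phi$ is locally Lipschitz. By definition [11], $\hat x$ is *Clarke stationary*, that is, $0\in\partial\phi(\hat x)$, if

$$\phi^\circ(\hat x;v):=\limsup_{x\to\hat x,\ s\downarrow0}\frac{\phi(x+sv)-\phi(x)}{s}\ge0\qquad\text{for all }v\in\mathbb R^n .$$

We use Taylor's inequality, which follows by integrating along a segment: if $\nabla h$ is $L$-Lipschitz, then

$$\big|h(y)-h(x)-\langle\nabla h(x),y-x\rangle\big|\le\frac L2\|y-x\|^2. \tag{3}$$

Set $L=L_f+\kappa mL_g$ and $K_\varepsilon=L+\kappa mM^2/\varepsilon$.

**Lemma 1.** *Under (a1)–(a3), for all $\varepsilon>0$ and $x,y\in\mathbb R^n$,*

$$-\frac L2\|y-x\|^2\ \le\ E_\varepsilon(y)-E_\varepsilon(x)-\langle\nabla E_\varepsilon(x),y-x\rangle\ \le\ \frac{K_\varepsilon}2\|y-x\|^2. \tag{4}$$

**Proof.** Fix $x$ and $\varepsilon$. Write $p_j=(g_j(x),\varepsilon)$ and $q_j=q_j(y)=(g_j(y),\varepsilon)$, and let

$$h(y)=f(y)+\kappa\sum_{j=1}^m\Big\langle \frac{p_j}{\|p_j\|},\,q_j(y)\Big\rangle .$$

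The Cauchy–Schwarz inequality, the bound $2\|p_j\|\|q_j\|\le\|p_j\|^2+\|q_j\|^2$, and (a3) give, in turn,

$$0\le\|p_j\|\|q_j\|-\langle p_j,q_j\rangle\le\frac12\|q_j-p_j\|^2\le\frac{M^2}2\|y-x\|^2 .$$

Dividing by $\|p_j\|\ge\varepsilon$ and summing over $j$ with weight $\kappa$, we get

$$0\le E_\varepsilon(y)-h(y)\le\frac{\kappa mM^2}{2\varepsilon}\|y-x\|^2\qquad\text{for all }y. \tag{5}$$

In particular, $h$ and $E_\varepsilon$ have the same value and gradient at $x$. The vectors $p_j/\|p_j\|$ are fixed and have unit length, so $\nabla h$ is $L$-Lipschitz by (a1) and (a2). Adding (3) and (5) gives (4). ∎

**Theorem 2** ([1, Theorem A5]). *Assume (a1)–(a5), and run (S1)–(S3) from any $x_0$. Then every line search terminates, and (2) holds at infinitely many indices $t_1<t_2<\cdots$. The sequence $\{x_{t_l+1}\}$ has an accumulation point. Each of its accumulation points $\hat x$ satisfies*

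$$\phi(y)\ge\phi(\hat x)-\frac L2\|y-\hat x\|^2\qquad\text{for all }y\in\mathbb R^n, \tag{6}$$

*and is a Clarke stationary point of (1).*

**Proof.** Write $e_t=E_{\varepsilon_t}(x_t)$ and $d_t=\nabla E_{\varepsilon_t}(x_t)$.

*Step 1: descent.* For $y=x_t-sd_t$ with $s>0$, the upper side of (4) reads

$$E_{\varepsilon_t}(y)-e_t\le-\Big(\frac1s-\frac{K_{\varepsilon_t}}2\Big)\|y-x_t\|^2 .$$

So $y$ is acceptable whenever $s\le\bar s_t:=(1/a+K_{\varepsilon_t}/2)^{-1}$, and the line search stops at some $s\ge\min\{\alpha_t,\rho\bar s_t\}$. In both (S1) and (S2), therefore, $x_{t+1}$ is acceptable and $\|x_{t+1}-x_t\|\ge c_t\|d_t\|$, where $c_t=\min\{1/a,\alpha_t,\rho\bar s_t\}$. Since $\varepsilon_{t+1}\le\varepsilon_t$,

$$e_t-e_{t+1}\ \ge\ e_t-E_{\varepsilon_t}(x_{t+1})\ \ge\ \frac1a\|x_{t+1}-x_t\|^2\ \ge\ \frac{c_t^2}{a}\|d_t\|^2. \tag{7}$$

Hence $\phi^*\le\phi(x_t)\le e_t\le e_0$, and $\{x_t\}$ is bounded by coercivity.

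*Step 2: infinitely many reductions.* Suppose that (2) holds only finitely often. Then for all large $t$, the level $\varepsilon_t$ equals a constant $\varepsilon>0$, we have $\|d_t\|\ge\sigma\gamma\varepsilon$, and $c_t$ is bounded away from zero by (a5). Now (7) forces $e_t\to-\infty$, contrary to $e_t\ge\phi^*$. So the bounded sequence $\{x_{t_l+1}\}$ is infinite and has an accumulation point. Moreover $\varepsilon_t\to0$, and (2) gives $\nabla E_{\varepsilon_{t_l}}(x_{t_l+1})\to0$.

*Step 3: stationarity.* Fix $y$, and put $(x,\varepsilon)=(x_{t_l+1},\varepsilon_{t_l})$ in the lower side of (4). Let $(x,\varepsilon)\to(\hat x,0)$ along a subsequence. The gradient term tends to zero and $L$ does not depend on $\varepsilon$, so continuity of $E$ gives (6). Taking $y=\hat x+sv$ in (6), we obtain

$$\phi^\circ(\hat x;v)\ge\limsup_{s\downarrow0}\frac{\phi(\hat x+sv)-\phi(\hat x)}s\ge0$$

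for every $v$. ∎

## 5. Comparisons and Discussion

### 5.1. Comparison with earlier proofs

The table shows what replaces each part of the original analysis.

| Part of the analysis in [1] | Present proof |
|---|---|
| Formula for the Clarke subdifferential (Lemma A1, quoted from [2]) | Not needed |
| Formula and Lipschitz bound for the smoothed gradient (Lemma A2) | Lemma 1, by comparing function values |
| Convergence at fixed $\varepsilon$ (Lemma A3) and monotonicity across levels (Lemma A4) | Inequality (7) |
| Term-by-term limit of gradients over two index sets | One limit in (4) |

The other proofs we know of, described in Section 2, analyze descent and then identify limits of gradients by a second argument. Even the direct multiplier route must extract convergent multipliers, recognize their limits as subgradients of the norm, and apply an exact nonsmooth chain rule. Here that second argument disappears, because the estimate that controls the line search already contains the inequality needed for stationarity.

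This also repairs a step in the arXiv version of [1]. There, the terms with $g_j(\hat x)=0$ are dropped from the smoothed gradient at the iterates, although they need not tend to zero. For example, take $n=m=d=1$, $g_1(x)=x$ and $f(x)=\frac12(x-\kappa/2)^2$. The only stationary point is $0$. Along the reduction subsequence, the dropped term $\kappa x/\sqrt{x^2+\varepsilon^2}$ therefore tends to $-f'(0)=\kappa/2$.

### 5.2. The step size condition

Assumption (a5) enters only in Step 2, to show that there are infinitely many reductions. If [1, Theorem A5] is read as presupposing an infinite reduction subsequence, our proof gives it under (a1)–(a4) alone.

Otherwise some condition on the steps is unavoidable. Take $n=1$, $f(x)=x^2/2$, $g_j=0$, $x_0=1$, $\alpha_t=2^{-t-2}$ and $\sigma\gamma\varepsilon_0\le\frac12$. Both (S1) and (S2) give $x_{t+1}=(1-s)x_t$ with $0<s\le\alpha_t$. Thus $x_t\ge1-\sum_k\alpha_k=\frac12$ for all $t$, and (2) never holds.

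### 5.3. Future work

Neither [1] nor this paper shows that the iterates converge to a single point. It would be useful to find conditions on the feature network that guarantee this while the smoothing level keeps changing.

## 6. Conclusions

The convergence theorem of [1] follows from one two-sided estimate for the lifted energy. The upper constant grows as the smoothing decreases, but it only has to be finite at each level. The lower constant stays fixed, so the lower inequality passes to the nonsmooth limit and gives stationarity there.

## Appendix A. Accumulation Points of the Whole Sequence

The theorems in [1–3] concern only the reduction subsequence. For the algorithm of [1], this restriction can be removed by combining Lemma 1 with the distance computation familiar from subgradient methods [12].

**Proposition A1.** *Under (a1)–(a5), every accumulation point $\hat x$ of $\{x_t\}$ satisfies (6), and hence is Clarke stationary.*

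**Proof.** Since $\varepsilon_t\to0$ and $e_t$ is nonincreasing, continuity of $E$ gives $e_t\downarrow\phi(\hat x)$. By (7), $\|x_{t+1}-x_t\|\to0$. The proof of Lemma 1 gives $\|d_t\|\le\|\nabla f(x_t)\|+\kappa mM$, so $\{d_t\}$ is bounded.

Suppose that (6) fails at some $y$. Choose $r>\|y-\hat x\|$ and $\eta>0$ with $\phi(y)+\frac L2r^2<\phi(\hat x)-\eta$, and let $B$ be the closed ball of radius $r$ about $y$. Since $\hat x$ lies in the interior of $B$, there is an index $N$ such that $x_N\in B$ and, for all $t\ge N$,

$$E_{\varepsilon_t}(y)+\frac L2r^2\le\phi(\hat x)-\eta,\qquad a\|x_{t+1}-x_t\|<\frac\eta r,\qquad\|d_t\|\|x_{t+1}-x_t\|\le2\eta. \tag{A1}$$

Let $t\ge N$ and $x\in\{x_t,x_{t+1}\}\cap B$. Then $E_{\varepsilon_t}(x)\ge e_{t+1}\ge\phi(\hat x)$, so the lower side of (4) and the first inequality in (A1) give

$$\langle\nabla E_{\varepsilon_t}(x),y-x\rangle\le-\eta,\qquad\text{and hence}\qquad\|\nabla E_{\varepsilon_t}(x)\|\ge\frac\eta r. \tag{A2}$$

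If $x_t\in B$, then (A1) and (A2) give $\|d_t\|>a\|x_{t+1}-x_t\|$, so the learned step was not taken. Thus $x_{t+1}=x_t-sd_t$ for some $s>0$, and

$$\|x_{t+1}-y\|^2=\|x_t-y\|^2+s\Big(2\langle d_t,y-x_t\rangle+\|d_t\|\|x_{t+1}-x_t\|\Big)\le\|x_t-y\|^2 .$$

By induction, $x_t\in B$ for all $t\ge N$. Then (A2) gives $\|\nabla E_{\varepsilon_t}(x_{t+1})\|\ge\eta/r$ for all $t\ge N$, which contradicts $\nabla E_{\varepsilon_{t_l}}(x_{t_l+1})\to0$. ∎
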